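# The least wiring cost of Leaders in a quorum percolation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quorum percolation a neuron fires once $m\ge2$ of its inputs have fired. Eckmann, Moses, Stetter, Tlusty and Zbinden showed that highly connected "Leaders," forming a $k^{-2}$ tail of the in-degree distribution, can turn a small stimulus into a burst. We ask how few connections suffice for this. There are $N$ neurons, of which on average $a$ are stimulated at random. The in-degrees are independent, identically distributed and independent of the geometry. Otherwise both their distribution and the geometry are arbitrary. When $a$ and $\Lambda=\log(\log N/\log a)$ exceed constants depending on $m$, we prove that the least mean in-degree allowing a burst is of order $m^2\Lambda$, with a prefactor that tends to $1$ as $m\to\infty$. For a large fixed $a$ the cost thus grows like $\log\log N$, whereas uniformly random wiring needs at least order $\log N$. The optimal order is attained by nearest-neighbor wiring in the plane, with a few widely separated classes of Leaders. The results concern whether a burst occurs, not its time course.

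## I. Introduction

A burst in a neuronal culture begins in very few cells. The same neurons tend to fire first from one burst to the next, and they have been named Leaders [1,2]. Quorum percolation [3], a directed form of bootstrap percolation [4], suggests a reason: a neuron with many inputs can collect its quorum while almost all of the culture is silent.

Eckmann, Moses, Stetter, Tlusty and Zbinden [5] developed this idea on a random graph. To reproduce the observed growth from an initially firing fraction $f$, they gave the in-degree distribution a tail $p_k\approx mk^{-2}$, reaching up to $k\approx m/f$. Each class of Leaders then ignites the class just below it. Such a tail adds about $m\log(1/f)$ to the mean in-degree. They asked how essential the exponent is, and what reason there could be for a culture to build it.

Geometry offers a second route to a burst. Tlusty and Eckmann [6] argued that a sufficiently large metric graph is ignited by one rare nucleus, from which a front spreads. With bounded in-degrees, however, some neuron must have $m$ stimulated inputs, and this requires $f$ of order at least $N^{-1/m}$.

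The rigorous work closest to ours fixes a network model and finds its threshold. Directed random graphs are treated in [7,8], and undirected scale-free graphs, with or without geometry, in [9–11]. In the undirected models a hub has as many outputs as inputs, and a stimulus spread over the whole graph must involve a power of $N$ vertices. Koch and Lengler [11] follow the activity through a doubly exponential hierarchy of degrees, and a hierarchy of this kind appears here too. We know of no earlier result that optimizes the cost over all geometries and in-degree distributions.

In this paper we carry out that optimization, for in-degrees drawn independently of each other and of the geometry. On the random graph the logarithmic cost of [5] cannot be avoided. With geometry it can, by repeating nucleation at many scales. Each class of Leaders forms a sparse network of its own, and the preceding class has to ignite it in only one place. About $m\log\log N$ classes then suffice, even for a large fixed number of stimulated neurons, and each costs of order $m$ inputs per neuron.

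The main result is that no geometry does substantially better. We trace the burst backwards in time and show that a cheaper distribution always contains a range of in-degrees that the activity cannot cross. For large $m$ the upper and lower bounds have the same leading constant.

## II. Methods

### A. Quorum percolation on an arbitrary layout

Fix the quorum $m\ge2$. A *layout* gives each of the $N$ neurons an ordered list of the other $N-1$. The in-degrees $K_v$ are drawn independently from a distribution $(p_k)_{0\le k<N}$, which may depend on $N$ and on the size of the stimulus. The inputs of $v$ are the first $K_v$ neurons on its list. The *cost* is the mean in-degree $\bar k=\sum_k kp_k$.

Independently, each neuron is a *seed* with probability $f=a/N$. Seeds fire at time $0$. Any other neuron fires one step after at least $m$ of its inputs have fired. Firing is permanent.

Let $W(N,a)$ be the infimum of $\bar k$ over all layouts and distributions for which at least half of the neurons fire with probability at least $1/2$. Logarithms are natural, and for $1<a<N$ we put
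$$\Lambda=\log\frac{\log N}{\log a}.$$

### B. Scope of the model

A layout may be random, provided that it is independent of the in-degrees and the seeds. Independent uniformly random lists give the random graph with uniformly chosen inputs. Lists ordered by distance give nearest-neighbor wiring in any metric space. One may also order the neurons by how close their axons pass to $v$. This is the geometric picture of [5], with each dendritic tree grown until it has met $K_v$ axons. No bound is placed on out-degrees, loops or shared inputs.

Some independence assumption is necessary. If we could appoint $m$ neurons to listen to everyone, and let everyone else listen to them, then any $m$ seeds would cause a burst at a cost below $2m$. In our model the lists are fixed without knowing who the Leaders will be.

### C. Probabilistic tools

Besides the Markov, Chebyshev and Chernoff inequalities, we use two facts. The first is elementary. If $h\ge m$ and $hq\le1/2$, then
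$$\mathbb P(\mathrm{Bin}(h,q)=m)=\binom hm q^m(1-q)^{h-m}\ge\tfrac12\,(hq/m)^m. \tag{1}$$

The second is a result of Deuschel and Pisztora [12]. There are $p_0<1$ and $c>0$ with the following property for all large $n$. If the sites of an $n\times n$ grid are open independently with probability at least $p_0$, then, with probability at least $1-e^{-cn}$, one open cluster contains at least three quarters of the sites.

## III. Results

### A. The least cost is doubly logarithmic

Let $\psi(\lambda)=\mathbb P(\mathrm{Poisson}(\lambda)\ge m)$ and $c_m=\min_{\lambda>0}\lambda/\psi(\lambda)$. This constant is also the threshold for the $(m+1)$-core of a random graph [13]. Define
$$w^-=\max\left\{\binom m2,\ (m-3)^2\right\},\qquad w^+=\frac{c_m}{\log\frac m{m-1}}.$$
Taking $\lambda=m+\sqrt{2m\log m}$ gives $c_m=m+O(\sqrt{m\log m})$. Hence both $w^-$ and $w^+$ are asymptotic to $m^2$. In the following statements $0<\delta<1$ is arbitrary.

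**Theorem 1 (every layout).** *There is $\Lambda_0(m,\delta)$ such that the following holds for $a\ge3$ and $\Lambda\ge\Lambda_0$. In every layout, and for every distribution with*
$$\bar k\le(1-\delta)\,w^-\Lambda,$$
*at most $N^{2/\Lambda}$ neurons fire, with probability at least $1-\delta$.*

**Theorem 2 (a nearly optimal layout).** *There is $a_0(m,\delta)$ such that, for $a_0\le a<N$, some layout and some distribution with*
$$\bar k\le2m+(1+\delta)\,w^+\Lambda$$
*make all neurons fire with probability at least $1-\delta$.*

**Theorem 3 (the plane).** *Let $N$ be a power of $4$. Place the neurons on a square grid and order each list by Euclidean distance, breaking ties arbitrarily. There are an absolute constant $C$ and a number $a_0(m,\delta)$ such that, for $a_0\le a<N$, some distribution with*
$$\bar k\le C(m+m^2\Lambda)$$
*makes all neurons fire with probability at least $1-\delta$.*

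We give the two constructions first, since they show what the lower bound has to exclude.

### B. A ladder of Leaders in the plane

Both constructions use the same scales. Fix $1<\rho<m/(m-1)$ and set
$$\gamma=m-(m-1)\rho>0,\qquad J=\lceil\Lambda/\log\rho\rceil,\qquad n_j=N^{\rho^{\,j-J}}\quad(0\le j\le J).$$
Then $a^{1/\rho}<n_0\le a$, $n_j=n_{j-1}^{\rho}$ and $n_J=N$. Level $j$ will have of order $n_j$ Leaders, each with of order $N/n_j$ inputs. A given one is unlikely to see $m$ Leaders of the preceding level. Nevertheless this happens in many places, because
$$n_j\,(n_{j-1}/n_j)^m=n_{j-1}^{\gamma}. \tag{2}$$

In this subsection and the next, $a$ is large, and $o(1)$ refers to $a\to\infty$, uniformly in $N$ and $j$. Since $\sum_j1/n_j=o(1)$, we can afford a failure probability $O(1/n_{j-1})$ at level $j$.

*Proof of Theorem 3.* Take $\rho=1+1/m$ and $\mu=C_1m$, where $C_1$ is a large absolute constant. For $1\le j\le J$, let $\ell_j$ be the power of $2$ with
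$$\mu N/n_j\le\ell_j^2<4\mu N/n_j .$$
Tile the grid by square *cells* of side $\ell_j$. These tilings are nested.

For each $j\ge1$, call a neuron a *relay* of level $j$ with probability $n_j/N$, and a *trigger* of level $j$ with the same probability. All these choices are independent. Give the neuron in-degree $30\ell_j^2$, where $j$ is the least level at which it has either role. Every neuron is a relay of level $J$, so this is well defined, and it is less than $N$ for large $a$. The in-degrees are independent and identically distributed, with
$$\bar k\le\sum_{j=1}^J\frac{2n_j}{N}\,30\ell_j^2\le240\mu J\le240\,C_1m\,(1+2m\Lambda).$$
The triggers of level $0$ are the seeds, thinned independently to density $n_0/N$.

Neurons in equal or side-adjacent cells of level $j$ are within distance $\sqrt5\,\ell_j$. A disc of this radius holds at most $(2\sqrt5\,\ell_j+1)^2\le30\ell_j^2$ grid points. So a relay or trigger of level $j$ has as inputs all other neurons of its own cell and of the adjacent cells.

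Call a cell of level $j$ *open* if it holds at least $m$ relays of that level. The mean number of these relays is at least $\mu$, so for large $C_1$ the cells are open independently with probability at least $p_0$. Let $G_j$ be the union of the cells in a largest open cluster, and let $G_0$ be the whole grid. By Section II.C we may assume that $|G_j|\ge3N/4$ for every $j$. The set $G_J$ is the whole grid.

Now condition on all the relays. At least half of the cells of level $j$ lie in $G_{j-1}\cap G_j$, so there are at least $n_j/(8\mu)$ such cells. By (1), each independently holds $m$ triggers of level $j-1$ with probability at least $\frac12(n_{j-1}/n_j)^m$. By (2), one of them does so, except with probability at most $\exp(-n_{j-1}^\gamma/(16\mu))$.

Suppose such a cell exists at every level. We claim that all relays and triggers of level $j$ in $G_j$ fire. This is true for $j=0$. If it is true for $j-1$, then some cell of $G_j$ contains $m$ firing neurons. All relays and triggers of level $j$ in that cell and in the adjacent cells then fire. Each adjacent open cell now contains $m$ firing neurons, and the activity continues through $G_j$. This proves the claim, and the case $j=J$ is the theorem. ∎

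### C. Lowering the cost of a level to about $m$

A Leader in the plane spends many of its inputs on neurons ahead of the front. We remove this waste by arranging each level as a feed-forward chain, in the manner of a synfire chain [14].

*Proof of Theorem 2.* Fix a small $\epsilon>0$, and let $\lambda$ attain the minimum defining $c_m$. Since $\psi$ is strictly convex on $[0,m-1]$ and $\psi(0)=0$, we have $\lambda\ge m-1\ge1$.

**The layout.** All samples below are uniform and independent. For $1\le j<J$ put
$$k_j=\lceil N/n_j\rceil,\qquad b_j=k_j\lceil\log^2n_j\rceil,$$
and choose a sequence of $\lfloor N/b_j\rfloor$ disjoint blocks of $b_j$ neurons. Each block draws an *antenna* of $\lceil\epsilon k_j\rceil$ samples from the whole culture. The *level-$j$ contacts* of a neuron in a block are the antenna of that block and, except in the first block, $k_j$ samples of its own from the preceding block.

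For level $J$, arrange the neurons in a cycle and choose $\lfloor N/m\rfloor$ disjoint blocks of $m$ consecutive neurons. Each block draws an antenna of $m$ samples. The level-$J$ contacts of a neuron are its $m$ predecessors on the cycle and the antenna of its block, if any.

The list of $v$ starts with its contacts of levels $J,J-1,\dots,1$, in this order, with repetitions and $v$ itself deleted. It is completed arbitrarily.

**The distribution.** Put
$$D_j=2m+\sum_{i=j}^{J-1}\big(k_i+\lceil\epsilon k_i\rceil\big).$$
Since $k_i\ge N^{1-1/\rho}$ and $k_{i+1}/k_i=o(1)$, we have $D_j\le(1+2\epsilon)k_j<N$. For each $1\le j<J$, independently make a neuron a relay of level $j$ with probability $(1+\epsilon)c_m/k_j$. Its in-degree is $D_j$ for the least such $j$, or $2m$ if there is none. Then
$$\bar k\le2m+(1+\epsilon)(1+2\epsilon)\,c_m\Lambda/\log\rho. \tag{3}$$
A relay of level $j$ fires whenever $m$ distinct level-$j$ contacts fire. The same is true of every neuron at level $J$.

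**Nucleation.** For $j<J$ we construct a set $F_j$ of $\lceil n_j/4\rceil$ firing neurons, determined by the seeds and the choices at levels up to $j$. For $F_0$ we take seeds, of which there are enough with probability $1-o(1)$.

Given $F_{j-1}$, call an antenna of level $j$ *successful* if it contains $m$ distinct members of $F_{j-1}$. Any $m$ samples conditioned to lie in $F_{j-1}$ are distinct with probability $1-o(1)$. By (1), antennas therefore succeed independently with probability at least $\kappa(n_{j-1}/n_j)^m$, where $\kappa=\kappa(m,\epsilon)>0$. By (2), a block in the first half of the sequence has a successful antenna, except with probability at most
$$\exp\!\big(-\kappa\, n_{j-1}^\gamma/(3\log^2n_j)\big).$$

**Propagation.** Let $j<J$ and $A=\lceil\lambda b_j/k_j\rceil$. Start at the first block with a successful antenna, and reveal the relays and their samples block by block. All relays of the starting block fire. Their number is binomial with mean at least $(1+\epsilon)\lambda b_j/k_j$.

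Suppose $A$ firing relays have been found in one block. For a neuron of the next block, the number of samples that hit them is $\mathrm{Bin}(k_j,A/b_j)$, which converges to $\mathrm{Poisson}(\lambda)$. The probability that one of them is hit twice is at most $Ak_j^2/b_j^2=o(1)$. Thus the number of relays that they ignite in the next block is binomial with mean
$$b_j\,\frac{(1+\epsilon)c_m}{k_j}\,\big(\psi(\lambda)+o(1)\big)=(1+\epsilon+o(1))\,A .$$
By Chernoff's inequality, each block fails to supply $A$ firing relays with probability at most $\exp(-\kappa'\log^2n_j)$, where $\kappa'=\kappa'(m,\epsilon)>0$. There are fewer than $n_j$ blocks, so the total failure probability is $O(1/n_{j-1})$. The second half of the chain then holds $(1+o(1))\lambda n_j/2$ firing relays, from which we select $F_j$.

At level $J$, a successful antenna ignites $m$ consecutive neurons, and these ignite the whole cycle. Hence all neurons fire with probability $1-o(1)$. The layout is independent of the in-degrees and seeds, so by averaging the same holds for some fixed layout. Finally, take $\epsilon$ small and $\rho$ close to $m/(m-1)$ in (3). ∎

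### D. A barrier that the burst cannot cross

We now take an arbitrary layout and distribution. Define the *depth* of a neuron with in-degree $k$ by
$$y(k)=\log(N/k),\qquad y(0)=\infty .$$
Leaders are shallow and ordinary neurons are deep. The cost of a set $I$ of depths is $\nu(I)=\sum_{y(k)\in I}kp_k$.

Fix $0<\epsilon<1$ and put $\xi=\epsilon^m/(4m)$. Call a depth $h$ *clear* if little cost lies near it:
$$\sum_{k\ge1}kp_k\,e^{-|y(k)-h|}\le\xi. \tag{4}$$

**Lemma 4 (barrier).** *Let $\log a\le h_0\le h_1\le\dots\le h_m$, with $h_1,\dots,h_{m-1}$ clear. Suppose that the possibly empty zones $Z_j=(h_{j-1},h_j]$ satisfy*
$$\nu(Z_j)\le(1-\epsilon)(m-j+1),\qquad1\le j\le m. \tag{5}$$
*Then, in every layout, the probability that some non-seed of depth greater than $h_m$ fires is at most*
$$2\bar k\left(\frac{1+\bar k}{\epsilon}\right)^{m}\exp\!\big(h_0+\dots+h_{m-1}-(m-1)h_m\big). \tag{6}$$

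The proof follows the causes of a firing backwards with up to $m$ markers. Always moving the latest marker keeps their paths disjoint, as in the pebbling argument of Fortune, Hopcroft and Wyllie [15]. With $j$ markers present, each move has at least $m-j+1$ choices, and choosing at random offsets the cost allowed in (5). We let the number of markers vary with depth, and (4) makes each such change expensive.

*Proof.* Call a neuron a *source* if it is a seed or has depth at most $h_0$. By Markov's inequality, this has probability
$$q\le(1+\bar k)\,e^{h_0}/N. \tag{7}$$
Let all sources fire at time $0$, which only increases the activity. Order the firing neurons by time, breaking ties by label. Every firing non-source has at least $m$ earlier inputs.

On the event in question, let $v_0$ be the first firing non-source of depth greater than $h_m$. Each earlier neuron is a source or has its depth in exactly one zone.

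**Tracing back.** Mark the $m$ earliest inputs of $v_0$. When $j$ neurons are marked, consider the latest one, $v$. If it is a source, then so are all the marked neurons, and we stop. Otherwise let $Z_i$ be its zone. It has at least $m-j+1$ earlier inputs that are unmarked. Remove its marker and make one of three moves.

- *Step*, if $i=j$: mark one of these inputs, chosen uniformly at random.
- *Split*, if $i>j$: mark the $i-j+1$ earliest of them, so that there are $i$ markers.
- *Drop*, if $i<j$: mark nothing, so that there are $j-1$ markers.

The number of markers stays between $1$ and $m$. The latest marked neuron becomes strictly earlier at each move. Hence the procedure stops, and no neuron is marked twice.

**Records.** Call splits and drops *changes*. They divide the run into possibly empty *stretches* of steps. The *record* of a run lists:

- $v_0$, its in-degree and the initial marked set;
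- for each stretch, the path of each marker, with the in-degrees of the neurons it leaves;
- for each change, the neuron concerned, its in-degree and the newly marked set.

The record omits how the steps of different markers are interleaved within a stretch. Given the seeds and in-degrees, however, the firing order is known, so the record determines the whole run.

A record that can occur prescribes the in-degrees of $v_0$ and of the neurons whose markers were removed. It also requires the finally marked neurons to be sources. All these neurons are distinct, so the requirements are independent. The probability of a record is therefore at most its *weight*, defined as the product of:

- $p_k$ for each recorded in-degree $k$;
- $1/(m-j+1)$ for each step made with $j$ markers;
- $q$ for each final marker.

We bound the sum of the weights. In doing so we ignore distinctness and the firing order. We keep only the zone conditions and the fact that a neuron of in-degree $k$ has $k$ specified inputs.

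Put $u_j=\prod_{t=0}^{j-1}(e^{h_t}/N)$. Attach an extra factor $u_{j'}/u_j$ to each change from $j$ to $j'$ markers, and a factor $1/u_j$ to an ending with $j$ markers. These factors multiply to $1/u_m$, which we compensate by a factor $u_m$ at the start. All the following bounds are uniform in the positions of the markers.

**Stretches.** For one step with $j$ markers, summing over the in-degree and the chosen input gives $\nu(Z_j)/(m-j+1)\le1-\epsilon$. The paths of one marker thus have total weight at most $1/\epsilon$. A stretch contributes at most $\epsilon^{-m}$.

**Changes.** Consider a given marked neuron with in-degree $k$ and depth $y\in Z_i$. For a split there are at most $k^{i-j+1}$ choices of new markers. Since $y>h_{i-1}\ge h_j$, the contribution is at most
$$p_k\,k^{i-j+1}\,\frac{u_i}{u_j}=kp_k\prod_{t=j}^{i-1}e^{h_t-y}\le kp_k\,e^{-|y-h_j|}.$$
For a drop we have $y\le h_{j-1}$, and the contribution is
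$$p_k\,\frac{u_{j-1}}{u_j}=kp_k\,e^{-|y-h_{j-1}|}.$$
Splits have $j\le m-1$ and drops have $j\ge2$, so (4) applies in both cases. Summing over $k$ and over the marked neurons, a change contributes at most $2m\xi=\epsilon^m/2$.

**The two ends.** By (7), the ending contributes $q^j/u_j\le(1+\bar k)^m$. The choices of $v_0$, its in-degree and the initial markers contribute at most
$$u_m\,N\sum_{k<Ne^{-h_m}}p_k\,k^m\le u_m\,\bar k\,N^me^{-(m-1)h_m}=\bar k\,e^{h_0+\dots+h_{m-1}-(m-1)h_m}.$$

A record with $r$ changes has $r+1$ stretches, and
$$\sum_{r\ge0}\epsilon^{-m(r+1)}(\epsilon^m/2)^r=2\epsilon^{-m}.$$
Multiplying this by the contributions of the two ends gives (6). ∎

### E. Every cheap distribution contains a barrier

The cost may be concentrated in a few classes, spread thinly, or both. The next lemma covers all these cases. The numbers $x_l$ will be the costs of thin slices of depth.

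Let $x_1,\dots,x_L\ge0$ have sum $X$. Call a finite sequence *$i$-divisible* if it can be cut into $i$ consecutive, possibly empty pieces whose sums are at most $1,2,\dots,i$, in this order. Let $g_i(s)$ be the length of the longest $i$-divisible initial segment of $x_s,x_{s-1},\dots,x_1$. The greedy cut, which makes each piece in turn as long as possible, attains all the $g_i(s)$ at once. Put
$$G(s)=g_1(s)+\dots+g_{m-1}(s).$$

**Lemma 5.** *For some $1\le s\le L$,*
$$G(s)\ge\frac{w^-L-mX}{X+m}.$$

*Proof.* Set $x_{L+1}=m$ and fix $1\le l\le L$. For $s\ge l-1$, let $T_s=x_l+\dots+x_s$, and let $\chi_s$ be the number of $i\in\{1,\dots,m-1\}$ for which $x_s,\dots,x_l$ is $i$-divisible. In particular $T_{l-1}=0$ and $\chi_{l-1}=m-1$. We claim that
$$\sum_{s=l-1}^{L}x_{s+1}\chi_s\ge w^-. \tag{8}$$
Summing (8) over $l$ gives
$$(m-1)X+\sum_{s=1}^Lx_{s+1}G(s)\ge w^-L .$$
This proves the lemma, because $\sum_{s=1}^Lx_{s+1}\le X+m$.

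To prove (8), note first that $T_s\le i$ implies $i$-divisibility. Since $T_{L+1}\ge m>i$, the terms $x_{s+1}$ with $T_s\le i$ add up to more than $i$. Summing over $i$ bounds the left side of (8) below by $\binom m2$. This settles $m\le3$.

For $m\ge4$, put $M=m-3$ and
$$R_s=\max\{T_s/2,\ x_l,\dots,x_s\},\qquad r_s=\min\{R_s,M\}.$$
These are nondecreasing in $s$, with $r_{l-1}=0$ and $r_{L+1}=M$.

Cut $x_s,\dots,x_l$ into three pieces, the middle one being the single term at which the running sum first reaches $T_s/2$. Each piece has sum at most $R_s$. The sequence is therefore $i$-divisible whenever $i-2\ge\max\{1,R_s\}$, and so $\chi_s\ge M-r_s$. Summation by parts gives
$$\sum_{s=l-1}^Lx_{s+1}\chi_s\ge\sum_{s=l-1}^Lx_{s+1}(M-r_s)=\sum_{t=l}^{L+1}T_t\,(r_t-r_{t-1}).$$
If $r_t>r_{t-1}$, then $R_t$ equals $T_t/2$ or $x_t$. In both cases $T_t\ge R_t+R_{t-1}\ge r_t+r_{t-1}$, where the second case uses $T_{t-1}\ge R_{t-1}$. The last sum is thus at least $\sum_t(r_t^2-r_{t-1}^2)=M^2$. ∎

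*Proof of Theorem 1.* Choose $0<\epsilon<1/2$ with
$$\frac{(1-2\epsilon)(1-\epsilon)}{1-\delta}>1+3\epsilon .$$
Put $\eta=\epsilon/m$ and $L=\lceil(1-2\epsilon)\Lambda/\eta\rceil$. Throughout, $\Lambda$ is large in terms of $m$ and $\delta$.

The left side of (4) has integral $2\bar k$ over $h\in\mathbb R$. So the depths that are not clear have Lebesgue measure at most $2\bar k/\xi=O(\Lambda)$. We can therefore choose clear depths
$$y_0\in[\Lambda^2\log a,\ 2\Lambda^2\log a],\qquad y_l\in[e^{\eta}y_{l-1},\ e^{(1+\epsilon)\eta}y_{l-1}]\quad(1\le l\le L),$$
since each of these intervals has length at least $\epsilon\eta\Lambda^2$. We have $\log y_L\le\log\log a+(1-\epsilon)\Lambda+O(\log\Lambda)$, and hence
$$y_L\le(\log N)/\Lambda. \tag{9}$$

Apply Lemma 5 to $x_l=\nu((y_{l-1},y_l])/(1-\epsilon)$. Here $X\le(1-\delta)w^-\Lambda/(1-\epsilon)$, so some $s$ satisfies
$$\eta\,G(s)\ge\frac{(1-2\epsilon)\,w^-\Lambda}{X+m}-\eta m\ge1+\epsilon .$$
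Define
$$h_m=y_s,\qquad h_{m-i}=y_{s-g_i(s)}\quad(1\le i\le m-1),\qquad h_0=h_1 .$$
The zone $Z_{m-i+1}$ consists of the slices in the $i$th greedy piece, and $Z_1$ is empty. Thus (5) holds.

Every slice between $h_0$ and $h_m$ has length at least $\eta h_0$. The exponent in (6) is therefore
$$h_0-\sum_{i=1}^{m-1}(h_m-h_{m-i})\le h_0\big(1-\eta\,G(s)\big)\le-\epsilon\Lambda^2 .$$
The prefactor in (6) is polynomial in $\Lambda$. So, with probability at least $1-\delta/2$, only seeds and neurons of depth at most $y_L$ fire.

By (9), the expected number of such neurons is at most $a+\bar kN^{1/\Lambda}\le(1+\bar k)N^{1/\Lambda}$. Since $a\ge3$, we have $\log N\ge e^\Lambda$. Markov's inequality shows that their number exceeds $N^{2/\Lambda}$ with probability at most $(1+\bar k)\exp(-e^\Lambda/\Lambda)\le\delta/2$. ∎

### F. The random graph needs a full logarithm

For comparison, we show that the saving really comes from the layout. The statement is an analogue of the logarithmic mean degree of Luby's LT codes [16], whose soliton distribution also decays like $k^{-2}$. The proof uses the standard exploration of [17,18].

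**Proposition 6.** *Let the lists be independent and uniformly random, and let $1\le a<N$. If at least half of the neurons fire with probability at least $1/2$, then $\bar k\ge(m-1)(\log(1/f)-C')$, where $C'$ is an absolute constant.*

*Proof.* Process the firing neurons one at a time. For each unprocessed $v$, reveal whether the neuron being processed is one of its inputs. This is sampling without replacement. The answers can therefore be read from independent strings, that of $v$ being uniform among binary strings of length $N-1$ with $K_v$ ones. Let $\tau_v$ be the position of the $m$th one, with $\tau_v=\infty$ if $K_v<m$.

If more than $t$ neurons fire, then more than $t$ neurons are seeds or have $\tau_v\le t$. This count is binomial, with mean at most $a+N\,\mathbb P(\tau\le t)$. Chebyshev's inequality gives
$$N\,\mathbb P(\tau\le t)\ge t-\sqrt{2t}-a\qquad(1\le t<N/2).$$
For $k\ge m$,
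$$\mathbb E\Big[\frac{m-1}{\tau-1}\,\Big|\,K=k\Big]=\binom{N-1}{k}^{-1}\sum_t\binom{t-2}{m-2}\binom{N-1-t}{k-m}=\frac k{N-1}.$$
Consequently
$$\frac{\bar k}{m-1}\ge(N-1)\sum_{t\ge2}\frac{\mathbb P(\tau\le t)}{t(t-1)}\ge\frac{N-1}{N}\sum_{a<t<N/2}\frac{t-\sqrt{2t}-a}{t^2}\ge\log\frac Na-C'. \qquad∎$$

### G. Summary of results

Take $\delta=1/(m+1)$ in Theorems 1 and 2. Once $a$ and $\Lambda$ exceed constants depending only on $m$, the ratio $W(N,a)/(m^2\Lambda)$ lies between two positive absolute constants, and
$$W(N,a)=\Big(1+O\big(\sqrt{(\log m)/m}\,\big)\Big)\,m^2\,\log\frac{\log N}{\log a}.$$
Nearest-neighbor wiring on the grids of Theorem 3 comes within an absolute constant factor of this. Uniformly random wiring needs at least $(m-1)\log(N/a)-O(m)$.

## IV. Discussion

### A. Is the exponent $-2$ needed?

On the random graph, Proposition 6 supplies a reason for the tail of [5]: its cost is close to the least that permits a burst from a small $f$. In the plane a full power law is unnecessary, since $O(1+m\Lambda)$ distinct in-degrees suffice. The exponent survives in a weaker form, as the class with in-degree $k$ holds a fraction of order $m/k$ of the neurons.

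A steeper power law fails for small stimuli in every geometry.

**Corollary 7.** *Fix a distribution with finite mean, and cap the in-degrees at $N-1$. If $f=o(N^{-1/m})$, then, for any sequence of layouts, the firing fraction tends to zero in probability.*

*Proof.* Take $\epsilon=1/2$ and any $d$ with $\sum_{k\ge d}kp_k\le\xi/2$. Put $h_0=\dots=h_{m-1}=\log a$ and $h_m=\log(N/d)$. Condition (5) holds. In-degrees below $d$ contribute at most $\bar kdf\to0$ to (4) at $h=\log a$, so this depth is clear for large $N$. The bound (6) is $O(Nf^m)\to0$. Thus, with probability tending to one, only seeds and neurons with in-degree at least $d$ fire. Now let $d\to\infty$. ∎

### B. The effect of size

The simulations of [5] gave a critical fraction close to $N^{-1/2}$ over a range of sizes. Sustaining this as $N\to\infty$ on the random graph would cost at least about $\frac12(m-1)\log N$ inputs per neuron. By Theorem 3, a cost $O(m^2)$ suffices in the plane, with a distribution that depends on $N$. More generally, $N^\beta$ seeds can start a burst at bounded cost for every fixed $0<\beta<1$. For small $\beta$ the least such cost is of order $m^2\log(1/\beta)$.

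These statements are asymptotic. For $m=15$ and $N=500{,}000$, successive levels of the ladder would differ in size by a factor below $3$. We claim no saving over the distribution of [5] at experimental sizes.

### C. What remains open

For fixed $m$ the constants $w^-$ and $w^+$ differ. At $m=2$ they are $1$ and about $4.83$. The best constant for nearest-neighbor wiring is also unknown.

Theorem 1 holds however long the burst is allowed to take, but our constructions rely on traveling fronts and are not designed to give the exponential growth modeled in [5]. It would be interesting to find the least cost when that time course is prescribed as well.

## References

1. D. Eytan and S. Marom, *J. Neurosci.* **26**, 8465 (2006).
2. J.-P. Eckmann, S. Jacobi, S. Marom, E. Moses and C. Zbinden, *New J. Phys.* **10**, 015011 (2008).
3. O. Cohen et al., Quorum percolation in living neural networks, *EPL* **89**, 18008 (2010).
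4. J. Chalupa, P. L. Leath and G. R. Reich, *J. Phys. C* **12**, L31 (1979).
5. J.-P. Eckmann, E. Moses, O. Stetter, T. Tlusty and C. Zbinden, Leaders of neuronal cultures in a quorum percolation model, *Front. Comput. Neurosci.* **4**, 132 (2010); arXiv:1009.5355.
6. T. Tlusty and J.-P. Eckmann, Remarks on bootstrap percolation in metric networks, arXiv:0902.3384.
7. H. Amini, Bootstrap percolation in living neural networks, *J. Stat. Phys.* **141**, 459 (2010).
8. N. Detering, T. Meyer-Brandis and K. Panagiotou, Bootstrap percolation in directed inhomogeneous random graphs, arXiv:1511.07993.
9. H. Amini and N. Fountoulakis, Bootstrap percolation in power-law random graphs, arXiv:1111.1339.
10. E. Candellero and N. Fountoulakis, Bootstrap percolation and the geometry of complex networks, *Stoch. Process. Appl.* **126**, 234 (2016).
11. C. Koch and J. Lengler, Bootstrap percolation on geometric inhomogeneous random graphs, arXiv:1603.02057.
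12. J.-D. Deuschel and A. Pisztora, Surface order large deviations for high-density percolation, *Probab. Theory Relat. Fields* **104**, 467 (1996).
13. B. Pittel, J. Spencer and N. Wormald, Sudden emergence of a giant $k$-core in a random graph, *J. Combin. Theory B* **67**, 111 (1996).
14. M. Abeles, *Corticonics* (Cambridge University Press, 1991).
15. S. Fortune, J. Hopcroft and J. Wyllie, The directed subgraph homeomorphism problem, *Theoret. Comput. Sci.* **10**, 111 (1980).
16. M. Luby, LT codes, *Proc. 43rd IEEE FOCS*, 271 (2002).
17. G.-P. Scalia-Tomba, Asymptotic final-size distribution for some chain-binomial processes, *Adv. Appl. Probab.* **17**, 477 (1985).
18. S. Janson, T. Łuczak, T. Turova and T. Vallier, Bootstrap percolation on the random graph $G_{n,p}$, *Ann. Appl. Probab.* **22**, 1989 (2012).
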